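# SPIKE-IN LABEL SHIFT CORRECTION: SECOND-ORDER ERROR BOUNDS FOR ARBITRARY BLACK BOX ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model trained on long-tailed data can be adapted to an unknown test label distribution by estimating that distribution and adjusting the logits. The existing guarantee for this procedure is linear in the errors of the model and of the estimator. We show that both errors can be squared, for an arbitrary estimator, when the test label distribution is drawn uniformly from the simplex. Our method, spike-in correction (SIC), mixes a random amount of one known class into the test sample, calls the estimator, and subtracts what was added. It needs no margin condition, identifiability or concentration of the estimator, and the guarantee has a version for every Dirichlet law. No post-processing of the estimator's output achieves the same bound. For the Bayes estimator we prove more: ordinary logit adjustment already satisfies the squared bound, with the estimation term multiplied by the worst class error of the base classifier. We also prove a converse for each confusion matrix, and a minimax lower bound that matches up to absolute constants.

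## 1 INTRODUCTION

Long-tail learning is usually evaluated on balanced test data, although the class frequencies met in deployment are seldom known. Label shift correction (LSC; Anonymous) addresses this by training an estimator $g$ on simulated label distributions and using its output to adjust a pre-trained model $f$. The objective $\epsilon_L(g)$ is the estimation error averaged over a random label distribution.

Two theorems support LSC. Its main result, Theorem 3.1, bounds the gap to the Bayes error by

$$\text{weighted }L^1\text{ error of the posterior}\;+\;\mathrm{BSE}(h_f)\times L^1\text{ error of the label distribution},$$

where $\mathrm{BSE}(h_f)$ is the largest class-conditional error of the base classifier. Its Theorem 3.2 draws the test label distribution uniformly from the simplex and bounds the mean squared error of the Bayes estimator $g^*$. With $K$ classes, the two combine into an estimation term proportional to $\sqrt{K\epsilon_L(g^*)}$. As Section 3.2 shows, the factor $\mathrm{BSE}(h_f)$ in the first theorem is not valid as stated.

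We ask whether the square root is needed in this model. A small estimation error changes a prediction only near a tie, and a random label distribution rarely produces near-ties. However, a learned estimator is accurate only on average, and it may make its errors exactly where the ties are. We remove this possibility by running the estimator on a randomly altered sample, from which it cannot tell whether the original distribution was near a tie.

We make three contributions. **1)** For every estimator, SIC multiplies each summand of the first-order bound by a second error factor that is capped at one (Theorem 3.1). Under the uniform law, the estimation term becomes $K\epsilon_L(g)$. **2)** For the Bayes estimator, the unmodified LSC rule has estimation term $\mathrm{BSE}(h_f)\cdot K\epsilon_L(g^*)$, even when the confusion matrix is singular (Theorem 3.2). **3)** We prove lower bounds for individual confusion matrices and in the minimax sense, and we show that further calls to the estimator are necessary (Section 4).

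## 2 RELATED WORK

**Label shift correction.** Adjusting posteriors by an estimated prior is due to Saerens et al. (2002), among others. Lipton et al. (2018) and Garg et al. (2020) bound the errors of particular estimators under invertibility conditions. Van Ryzin (1966) bounds the regret of a specific procedure in the finite compound decision problem, and Shapiro (1974) studies two classes with a random proportion asymptotically. Maity et al. (2022) obtain minimax rates for two classes, which are fast under a margin condition. For an arbitrary estimate, the closest results we know are the main theorem of LSC and Theorem 3 of Hum et al. (2027). Both are first-order. Yang et al. (2024) use Dirichlet mixtures to model test label distributions.

**Fast rates and random perturbations.** Under a margin condition with exponent one, the comparison inequalities of Audibert & Tsybakov (2007) turn a mean squared error $\epsilon$ into excess risk $\epsilon^{2/3}$. Our Lemma A.1 is a multiclass form of their basic observation. The general Bayesian bounds of Xu & Raginsky (2022) for zero-one loss also involve a square root. It is known that averaging over costs or priors turns classification error into a proper scoring rule (Schervish, 1989; Brümmer, 2010; Reid & Williamson, 2011). This explains why a *fixed* posterior error enters quadratically, but it does not cover an estimate that depends on the random prior.

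Our argument borrows the shifting of an exponential density from Kalai & Vempala (2005), and the idea of querying a program at a randomly shifted input from Blum et al. (1993). Adding a known quantity before measuring is the standard addition method of analytical chemistry.

## 3 SIC: SPIKE-IN CORRECTION

After fixing notation, we give the guarantee for arbitrary estimators and then sharpen it for the Bayes estimator.

### 3.1 Preliminaries

**Problem Setting.** There are $K\ge2$ classes. Class $y$ has the same input law $P_y$ in training and testing, with density $p_y$ relative to $\mu=\sum_yP_y$. The training label probabilities are $s_y>0$, the training posterior is $\eta(x)$, and the model's posterior is $\widehat\eta(x)=\operatorname{softmax}f(x)$. We call $f$ *exact* if $\widehat\eta=\eta$. A vector $\widehat\pi\in[0,\infty)^K$ defines the adjusted classifier

$$h_{\widehat\pi}(x)=\arg\max_y\ \widehat\pi_y\,\widehat\eta_y(x)/s_y ,$$

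with ties going to the smallest index. If the test label distribution is $\pi$, the error gap of a classifier $h$ is

$$\operatorname{Gap}(h)=\epsilon_T(h)-\epsilon_T(h^*)=\int\Big(\max_y\pi_yp_y(x)-\pi_{h(x)}p_{h(x)}(x)\Big)\,d\mu(x).\tag{1}$$

As in LSC, $\pi$ is drawn from a law $\mathcal D_L$ on the simplex. Given $\pi$, we observe $M\ge1$ independent unlabeled test inputs through a feature map: $Z=(\phi(X_1),\dots,\phi(X_M))$. The features may be pseudo-labels, logits or raw inputs. An *estimator* is any measurable map $g$ from $Z$ to $[0,1]^K$, and

$$\epsilon_L(g)=\mathbb E\|g(Z)-\pi\|_2^2,\qquad g^*(Z)=\mathbb E[\pi\mid Z].$$

For a classifier $h$, let $C_{jy}=P_y(h(X)=j)$ be its confusion matrix and $\mathrm{BSE}(h)=\max_y(1-C_{yy})$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

**Model error.** For any positive function $c$, put $\widehat p_y=c\,\widehat\eta_y/s_y$ and $\delta_y=\widehat p_y-p_y$. Then $h_{\widehat\pi}$ maximizes $\widehat\pi_y\widehat p_y$, whatever $c$ is. Define

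$$\Delta(f)=\inf_c\frac1K\sum_y\int\min\{|\delta_y|,\ \delta_y^2/p_y\}\,d\mu,$$

where division by zero gives $+\infty$. Two choices of $c$ relate $\Delta(f)$ to familiar quantities.

- For $c=\sum_ys_yp_y$, the sum $\sum_y\widehat\pi_y\int|\delta_y|\,d\mu$ equals $\|\widehat\eta-\eta\|_{L^1,w}:=\mathbb E_{\rm train}\sum_yw_y|\widehat\eta_y-\eta_y|$ with $w_y=\widehat\pi_y/s_y$. This is the posterior error of LSC. In particular, $\Delta(f)\le\|\widehat\eta-\eta\|_{L^1,w}$ for $w_y=1/(Ks_y)$.
- When $\sum_y\widehat p_y=\sum_yp_y$, the quantity $\frac1K\sum_y\int p_y\log(p_y/\widehat p_y)\,d\mu$ is the excess class-balanced cross-entropy. Since $t-\log(1+t)\ge\frac14\min\{|t|,t^2\}$, $\Delta(f)$ is at most four times this quantity.

### 3.2 Spiking the Test Sample Squares Both Errors

For fixed $\pi$ and $\widehat\pi$, the integrand of (1) for $h_{\widehat\pi}$ is at most $\sum_y|\widehat\pi_y\widehat p_y-\pi_yp_y|$. This gives the standard first-order bound

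$$\operatorname{Gap}(h_{\widehat\pi})\le\|\widehat\eta-\eta\|_{L^1,w}+\|\widehat\pi-\pi\|_1 .\tag{2}$$

The main theorem of LSC multiplies the last term by $\mathrm{BSE}(h_f)$, which is not possible in general. Take two balanced training classes, $X=Y$ with probability $0.9$, and an exact $f$. For $\pi=(0.5,0.5)$ and $\widehat\pi=(0.95,0.05)$, the adjusted classifier always predicts class 1. Its gap is $0.4$, while the stated bound is $0.09$. We therefore take (2) as the baseline, and recover the factor $\mathrm{BSE}$ in Section 3.3.

**Spread laws.** For a class $y$, parametrize $\pi$ by $\tau=-\log(1-\pi_y)$ and $\omega=(\pi_z/(1-\pi_y))_{z\ne y}$. Let $\lambda\ge2$, $0<\beta\le1$ and $\kappa\ge1$. We call $\mathcal D_L$ *$(\lambda,\beta,\kappa)$-spread* if, for each $y$, the pair $(\tau,\omega)$ has a density $\rho$ such that

$$\lambda\int_I\rho(\tau,\omega)\,d\tau\le\kappa\,(\lambda|I|)^\beta\rho(\tau',\omega)\tag{3}$$

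for all $\omega$, all $\tau'>0$ and all intervals $I\subset[\tau'-1/\lambda,\tau']\cap(0,\infty)$. This condition is preserved under mixtures.

The uniform law is $(K,1,e)$-spread. Every Dirichlet law with parameters $\alpha_1,\dots,\alpha_K$ is $(\lambda,\beta,2e/\beta)$-spread for $\lambda\ge\max\{2,\sum_y\alpha_y\}$ and $\beta=\min\{1,\min_y\alpha_y\}$ (Lemma A.3). This includes laws centered at forward or backward long-tailed profiles.

**Algorithm 1: Spike-in correction**

> **input** test features $Z$, estimator $g$, model $f$, scale $\lambda$
>
> **for** $y=1$ to $K$ **do**
>
> 1. Draw $U_y$ uniformly from $[0,1/\lambda]$.
> 2. Independently with probability $1-e^{-U_y}$, replace each entry of $Z$ by the features of a fresh example from class $y$. Call the result $Z^y$.
> 3. Set $\widehat\pi_y=\max\{0,\ 1-e^{U_y}(1-g_y(Z^y))\}$.
>
> **output** $h_{\rm SIC}=h_{\widehat\pi}$

**Theorem 3.1** (Error gap for an arbitrary estimator)**.** *Let $\mathcal D_L$ be $(\lambda,\beta,\kappa)$-spread, and put $\chi(t)=\min\{1,(\lambda t)^\beta\}$. For all class-conditional laws and all $f$, $c$, $\phi$ and $g$, writing $g_y=g_y(Z)$,*

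$$\mathbb E\operatorname{Gap}(h_{\rm SIC})\le55\kappa\sum_y\mathbb E\left[\int g_y|\delta_y|\;\chi\!\Big(\frac{g_y|\delta_y|}{p_y}\Big)d\mu+|g_y-\pi_y|\;\chi(|g_y-\pi_y|)\right].\tag{4}$$

*In particular, let $\mathcal D_L$ be uniform and $\lambda=K$. If $f$ is exact, or if $\mathbb Eg_y^2\le8/K^2$ for all $y$, then*

$$\mathbb E\operatorname{Gap}(h_{\rm SIC})\lesssim\Delta(f)+K\epsilon_L(g).\tag{5}$$

**Remark.** Replacing $\chi$ by its upper bound $1$ turns the sum in (4) into the expectation of (2). Thus (4) is never worse than the baseline by more than the factor $55\kappa$, and it is of higher order in both errors. Its right side concerns only the average behavior of $g$ on *unspiked* samples. The estimator may be biased, discontinuous or inconsistent.

The moment condition for (5) holds whenever $g_y$ has mean squared error no larger than that of the constant $0$, because $\mathbb E\pi_y^2\le2/K^2$. Any other coordinate can be replaced by $0$, which lowers $\epsilon_L(g)$.

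SIC makes $K$ calls to $g$ and uses at most $M/(2\lambda)$ fresh labeled examples per class in expectation. If the features are pseudo-labels, they can instead be drawn from the confusion matrix when it is known. The proof is in Appendix A.

### 3.3 A sharper bound for the Bayes estimator

For $g^*$, spiking is needed only in the analysis, and the accuracy of the base classifier gives a further gain.

**Theorem 3.2** (Error gap of logit adjustment with the Bayes estimator)**.** *Let $\mathcal D_L$ be uniform, and let $h$ be any fixed classifier such that $h(x)$ is a function of $\phi(x)$. For all $K$, $M$, $f$ and all class-conditional laws,*

$$\mathbb E\operatorname{Gap}(h_{g^*(Z)})\lesssim\Delta(f)+\mathrm{BSE}(h)\cdot K\epsilon_L(g^*).\tag{6}$$

**Remark.** The case $\phi=h=h_f$ has exactly the classifier, the estimator and the law of $\pi$ used in the two theorems of LSC. Those theorems lead to the expression

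$$\mathbb E\|\widehat\eta-\eta\|_{L^1,w}+\mathrm{BSE}(h_f)\sqrt{K\epsilon_L(g^*)}.$$

Each term of (6) is at most the corresponding term here, since $\mathbb Eg^*_y=1/K$ and $K\epsilon_L(g^*)\le K\sum_y\operatorname{Var}\pi_y<1$. Both terms are now of second order, and the confusion matrix may be singular. The proof is in Appendix B.

## 4 OPTIMALITY

Throughout this section $\mathcal D_L$ is uniform. A *rule* is any possibly randomized map from the test sample to a classifier. It may use full knowledge of $P_1,\dots,P_K$.

### 4.1 Comparison with the best possible rule

When the features are pseudo-labels, $\epsilon_L(g^*)$ depends only on $C$ and $M$. The same quantity gives a lower bound. Let $\theta(C)=\min_{y\ne z}\sum_j\min\{C_{jy},C_{jz}\}$ be the smallest overlap between two columns.

**Theorem 4.1** (Converse for each confusion matrix)**.** *For every column-stochastic matrix $C$, there are class-conditional laws and a classifier $h$ with confusion matrix $C$ such that the following holds for all $M$. With $\phi=h$ and $\xi=K\epsilon_L(g^*)$, every rule based on $Z$ has*

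$$\mathbb E\operatorname{Gap}\gtrsim\theta(C)\,\frac{\xi}{\log^3(2/\xi)}.$$

**Remark.** Whenever $\theta(C)\asymp\mathrm{BSE}(h)$, the estimation term of (6) is therefore sharp for that particular matrix, up to the logarithm and at every sample size. This covers every binary classifier that is no worse than chance. It also covers every classifier whose output is replaced by a uniform guess with probability equal to its $\mathrm{BSE}$. In the worst case over matrices, no logarithm is lost.

**Theorem 4.2** (Optimal dependence on the number of classes and the base error)**.** *Let $0<b<1/2$. Over all problems with exact $f$ and $\mathrm{BSE}(h_f)\le b$,*

$$\sup_{\rm problems}\ \inf_{\rm rules}\ \mathbb E\operatorname{Gap}\ \asymp\ b\,\min\Big\{1,\frac{K}{M(1-2b)^2}\Big\}.$$

*The lower bound allows rules that see the raw inputs. The upper bound is attained by $h_{g^*(Z)}$ with pseudo-labels alone.*

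### 4.2 Further analyses

**Can the output of $g$ be post-processed instead?** In general it cannot, so the additional calls in Algorithm 1 are necessary for (5).

**Proposition 4.3.** *There is a two-class problem with exact $f$, together with sample sizes and estimators $g$ of arbitrarily small positive $\epsilon_L(g)$, such that every rule depending on the test sample only through $g(Z)$ has $\mathbb E\operatorname{Gap}\ge\frac15\epsilon_L(g)^{2/3}$.*

**Is the average over $\pi$ necessary?** Yes. In the two-class problem of Appendix C.2, with $b$ fixed, $\pi$ can be estimated with mean squared error $O(1/M)$ uniformly. Yet every rule has expected gap $\Omega(M^{-1/2})$ at some fixed $\pi$. By Markov's inequality, our bounds do hold, with an additional factor $1/\gamma$, for all $\pi$ outside a set of probability $\gamma$.

The proofs for this section are in Appendix C.

## 5 CONCLUSION

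Under a uniformly random test label distribution, the mean squared error of any black box estimator can be converted into classification error with no square root. For the Bayes estimator, ordinary logit adjustment achieves this and also benefits from an accurate base classifier. The results are theoretical, and we have not optimized the constants. They assume that class-conditional features can be sampled. The effect of reusing a very small set of tail examples remains open.

## REFERENCES

Anonymous. Learning label shift correction for test-agnostic long-tailed recognition. Manuscript under double-blind review.

J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 2007.

M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 1993.

N. Brümmer. *Measuring, refining and calibrating speaker and language information extracted from speech*. PhD thesis, Stellenbosch University, 2010.

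S. Garg, Y. Wu, S. Balakrishnan, and Z. Lipton. A unified view of label shift estimation. *NeurIPS*, 2020.

Y. C. Hum et al. Rare or absent? Label-shift correction for source-free domain adaptation with possibly missing classes. arXiv:2612.46109, 2027.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

Z. Lipton, Y.-X. Wang, and A. Smola. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.

S. Maity, Y. Sun, and M. Banerjee. Minimax optimal approaches to the label shift problem in non-parametric settings. *JMLR*, 2022.

M. Reid and R. Williamson. Information, divergence and risk for binary experiments. *JMLR*, 2011.

M. Saerens, P. Latinne, and C. Decaestecker. Adjusting the outputs of a classifier to new a priori probabilities: a simple procedure. *Neural Computation*, 2002.

M. Schervish. A general method for comparing probability assessors. *Annals of Statistics*, 1989.

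C. P. Shapiro. Bayesian classification: asymptotic results. *Annals of Statistics*, 1974.

J. Van Ryzin. The compound decision problem with $m\times n$ finite loss matrix. *Annals of Mathematical Statistics*, 1966.

A. Xu and M. Raginsky. Minimum excess risk in Bayesian learning. *IEEE Transactions on Information Theory*, 2022.

Z. Yang et al. Harnessing hierarchical label distribution variations in test agnostic long-tail recognition. *ICML*, 2024.

## A PROOF OF THEOREM 3.1

Products of vectors are entrywise, and $\mathbf e_y$ is the $y$-th basis vector. For $a\in\mathbb R^K$, let

$$\psi(a)=\max_ya_y,\qquad m_y(a)=\Big|a_y-\max_{z\ne y}a_z\Big|.$$

**Lemma A.1.** *Suppose $|\widehat a_y-a_y|\le D_y$ for all $y$, and $j$ maximizes $\widehat a$. Then*

$$\psi(a)-a_j\le\sum_y2D_y\,\mathbf 1\{m_y(a)\le2D_y\}.$$

*Proof.* Let $i$ maximize $a$, and assume $\ell=a_i-a_j>0$. Since $\widehat a_j\ge\widehat a_i$, we have $\ell\le D_i+D_j$. Also $m_j(a)=\ell$ and $m_i(a)\le\ell$. For whichever $y\in\{i,j\}$ has the larger $D_y$, the indicator equals one and $2D_y\ge\ell$. □

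Given $\pi$ and $U_y$, the sample $Z^y$ has the law of an ordinary test sample with label distribution

$$\pi^y=e^{-U_y}\pi+(1-e^{-U_y})\mathbf e_y.$$

The next lemma shows that an error determined by $(\pi^y,Z^y)$ cannot concentrate on the near-ties of $\pi$.

**Lemma A.2.** *Assume (3). For every fixed $v\in[0,\infty)^K$, every $y$ and every measurable $D\ge0$,*

$$\mathbb E\big[D(\pi^y,Z^y)\,\mathbf 1\{m_y(\pi v)\le2D(\pi^y,Z^y)\}\big]\le5\kappa\,\mathbb E\big[D(\pi,Z)\,\chi(D(\pi,Z)/v_y)\big].$$

*Proof.* If $\pi$ has coordinates $(\tau,\omega)$, then $\pi^y$ has coordinates $(\tau',\omega)$ with $\tau'=\tau+U_y$. The joint density of $(\tau,\tau',\omega)$ is

$$\lambda\rho(\tau,\omega)\,\mathbf 1\{\tau'-1/\lambda\le\tau\le\tau'\},$$

and the conditional law of $Z^y$ depends only on $(\tau',\omega)$. By Tonelli's theorem we may fix $(\tau',\omega,Z^y)$, and hence $D$, and integrate over $\tau$ first.

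Let $I$ be the set of positive $\tau\in[\tau'-1/\lambda,\tau']$ with $m_y(\pi v)\le2D$. Suppose $v_y>0$, and put $t=D/v_y$. We have

$$m_y(\pi v)=v_y\,|1-Ae^{-\tau}|,\qquad A=1+\max_{z\neq y}\omega_zv_z/v_y,$$

so $I$ is an interval. If $t\le1/8$, then

$$|I|\le\log\frac{1+2t}{1-2t}\le\frac{4t}{1-4t^2}\le5t.$$

If $t>1/8$, then $|I|\le1/\lambda\le1/2\le5t$. In both cases $\lambda|I|\le\min\{1,5\lambda t\}$, so (3) gives

$$\lambda\int_I\rho(\tau,\omega)\,d\tau\le5\kappa\,\chi(D/v_y)\,\rho(\tau',\omega).$$

If $v_y=0$, the same inequality follows by applying (3) to the whole window. Now multiply by $D$ and integrate over the remaining variables. With the weight $\rho(\tau',\omega)$, they have exactly the law of $(\pi,Z)$. □

**Lemma A.3.** *Let $\mathcal D_L$ be Dirichlet$(\alpha)$, $\alpha_0=\sum_y\alpha_y$ and $\lambda\ge\max\{2,\alpha_0\}$. Then $\mathcal D_L$ is $(\lambda,\beta,2e/\beta)$-spread with $\beta=\min\{1,\min_y\alpha_y\}$. If all $\alpha_y\ge1$, it is $(\lambda,1,e)$-spread.*

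*Proof.* Put $a=\alpha_y$. The variable $\tau$ is independent of $\omega$ and has density proportional to $(1-e^{-\tau})^{a-1}e^{-(\alpha_0-a)\tau}$. Let $\tau$ lie in the window of (3). If $a\ge1$, the ratio $\rho(\tau,\omega)/\rho(\tau',\omega)$ is at most $e$.

If $a<1$, concavity of $1-e^{-\tau}$ bounds the ratio by $e(\tau'/\tau)^{1-a}$. For $\tau'\ge2/\lambda$ this is at most $2e$. For $\tau'<2/\lambda$,

$$\lambda\int_Ie(\tau'/\tau)^{1-a}d\tau\le e\lambda(2/\lambda)^{1-a}|I|^a/a\le(2e/a)(\lambda|I|)^a.$$

Since $\lambda|I|\le1$, these bounds imply the claims. □

*Proof of Theorem 3.1.* We have $\pi_y=1-e^{U_y}(1-\pi^y_y)$ and $U_y\le1/2$. Hence

$$|\widehat\pi_y-\pi_y|\le\sqrt e\,|g_y(Z^y)-\pi_y^y|,\qquad0\le\widehat\pi_y\le g_y(Z^y).\tag{7}$$

Fix $x$. Since $\widehat\pi_y\widehat p_y-\pi_yp_y=\widehat\pi_y\delta_y+(\widehat\pi_y-\pi_y)p_y$, its absolute value is at most $D_y(\pi^y,Z^y)$, where

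$$D_y(\pi,Z)=g_y(Z)|\delta_y|+\sqrt e\,p_y|g_y(Z)-\pi_y|.$$

By Lemmas A.1 and A.2, the expected integrand of (1) is at most $10\kappa\sum_y\mathbb EF_y(D_y(\pi,Z))$, where $F_y(t)=t\chi(t/p_y)$.

Up to scaling, $F_y$ is $\min\{t,t^{1+\beta}\}$, or it is $t$ when $p_y=0$. Thus $F_y(\sqrt e\,t)\le eF_y(t)$ and $F_y(t+t')\le2F_y(t)+2F_y(t')$. For the second inequality, use convexity of $t^{1+\beta}$ if both arguments are below the kink, and $t+t'\le2\max\{t,t'\}$ otherwise. Integrating over $x$, with $\int p_y\,d\mu=1$ and $20e<55$, gives (4).

For the uniform law, $\chi(t)=\min\{1,Kt\}$, so the second terms in (4) sum to at most $K\epsilon_L(g)$. If $f$ is exact, choose $c$ so that $\delta=0$. Otherwise the moment condition gives

$$\mathbb E\min\{g_y|\delta_y|,\ Kg_y^2\delta_y^2/p_y\}\le\frac8K\min\{|\delta_y|,\ \delta_y^2/p_y\}.$$

Taking the infimum over $c$ proves (5). □

## B PROOF OF THEOREM 3.2

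Write $\bar\pi=g^*(Z)$, $b=\mathrm{BSE}(h)$ and $n=M+K$. For a fixed $v\in[0,\infty)^K$, define

$$J(v)=\mathbb E\psi(\pi v)-\mathbb E\psi(\bar\pi v).$$

If an index $j$ is chosen from $Z$ and independent randomness, then

$$\mathbb E[\pi_jv_j]=\mathbb E[\bar\pi_jv_j]\le\mathbb E\psi(\bar\pi v).\tag{8}$$

We can therefore bound $J$ by analyzing any convenient rule.

**Lemma B.1.** $J(v)\le10e^2K\sum_yv_y\,\mathbb E(\bar\pi_y-\pi_y)^2$.

*Proof.* Run Algorithm 1 with $g=g^*$ and $\lambda=K$, and let $j$ maximize $\widehat\pi v$. Apply (8), (7) and Lemmas A.1 and A.2 with $D_y(\pi,Z)=\sqrt e\,v_y|g^*_y(Z)-\pi_y|$. □

**Lemma B.2.** *If $b\le1/4$, there are numbers $\sigma_y\ge0$ with $\sum_y\sigma_y\le16Kb$ such that, for all $v$ and all classes $k$,*

$$J(v)\le\frac2n\sum_{y\ne k}v_y+\frac{320}n\sum_y\sigma_yv_y .$$

*Proof.* Let $N$ be the vector of true label counts in the test sample. Given the labels and $Z$, the mean of $\pi$ is $(N+\mathbf1)/n$.

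**A representation of the sample.** Fix a class $y$. Since $\pi_y$ is independent of $\omega$, so is $N_y$. The vector $N$ is uniform on the nonnegative integer vectors with sum $M$. Consequently

$$q_j:=\mathbb P(N_y=j)=\binom{M-j+K-2}{K-2}\Big/\binom{M+K-1}{K-1},\qquad 0\le j\le M,$$

is nonincreasing, and $q_0=(K-1)/(n-1)\le(K-1)/M$.

The unordered labeled sample can thus be generated as follows. Draw $\omega$, a sequence of independent examples of class $y$, and a sequence of independent examples with label distribution $\omega$. Independently draw $j\sim q$. Keep the first $j$ terms of the first sequence and the first $M-j$ terms of the second. We write $N(j)$ for the resulting counts, and use the same notation for other statistics. For $z\ne y$, $N_z(j)$ is nonincreasing in $j$.

**Step 1: from $\pi$ to the true counts.** Put $V=\sum_{y\ne k}v_y$ and $G(a)=\psi(a)-a_k$. The function $G$ is nonnegative, convex and positively homogeneous. Jensen's inequality gives $\mathbb EG(Nv)\ge M\,\mathbb EG(\pi v)$. Also,

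$$G((N+\mathbf1)v)\ge G(Nv)-\min\{v_k,G(Nv)\}.$$

Use the representation for class $k$, and let $W=\sum_{y\ne k}N_y(0)v_y$. Then $G(N(j)v)\le(W-jv_k)_+$. By telescoping,

$$\mathbb E\min\{v_k,G(Nv)\}\le q_0\,\mathbb E\sum_{j\ge0}\min\{v_k,(W-jv_k)_+\}\le q_0\,\mathbb EW=\frac{q_0MV}{K-1}\le V.$$

Since $\mathbb E\pi_k=\mathbb E(N_k+1)/n$ and $\mathbb EG(\pi v)\le V/K$, we obtain

$$\mathbb E\psi(\pi v)-\frac1n\mathbb E\psi((N+\mathbf1)v)\le\frac Kn\,\mathbb EG(\pi v)+\frac Vn\le\frac{2V}n.\tag{9}$$

**Step 2: from true counts to pseudo-labels.** Let $C$ be the confusion matrix of $h$. As $\|I-C\|_{1\to1}\le2b\le1/2$, we have $\|C^{-1}\|_{1\to1}\le2$. The vector $\zeta=C^{-1}\mathbf e_{h(X)}-\mathbf e_Y$ has mean zero given $Y$. Put $\sigma_{yz}=\mathbb E[\zeta_y^2\mid Y=z]$ and $\sigma_y=\sum_z\sigma_{yz}$. A variance is at most the second moment about any point, so

$$\sum_y\sigma_{yz}\le\mathbb E\big[\|C^{-1}(\mathbf e_{h(X)}-\mathbf e_z)\|_2^2\mid Y=z\big]\le16b .$$

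This gives $\sum_y\sigma_y\le16Kb$.

Let $\widetilde N=\sum_iC^{-1}\mathbf e_{h(X_i)}$ be the estimate of Lipton et al. (2018), and let $\widehat N$ round its entries to the nearest integers. Then $R_y=|\widehat N_y-N_y|$ is an integer, and $R_y\le2|\widetilde N_y-N_y|$. The index maximizing $(\widehat N+\mathbf1)v$ is a function of $Z$. Using (8), conditioning on the labels and $Z$, and applying Lemma A.1, we get

$$\frac1n\mathbb E\psi((N+\mathbf1)v)-\mathbb E\psi(\bar\pi v)\le\frac2n\sum_yv_y\,\mathbb EH_y,\tag{10}$$

where $H_y=R_y\mathbf 1\{m_y((N+\mathbf1)v)\le2v_yR_y\}$.

Fix $y$ with $v_y>0$, and use the representation for class $y$. The signed margin

$$(j+1)v_y-\max_{z\ne y}(N_z(j)+1)v_z$$

increases by at least $v_y$ when $j$ increases by one. Let $R^{(l)}=\max_{j\le l}R_y(j)$. At most $4R^{(l)}+1$ indices $j\le l$ can have $H_y(j)\neq0$. Because $R^{(l)}$ is an integer,

$$\sum_{j\le l}H_y(j)\le R^{(l)}(4R^{(l)}+1)\le5(R^{(l)})^2.$$

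Moreover, $\widetilde N_y(j)-j=S_j+S'_{M-j}$, where $S$ and $S'$ are the partial sums of $\zeta_y$ along the two sequences. Given $\omega$, both are martingales. Doob's $L^2$ inequality yields

$$\mathbb E(R^{(l)})^2\le32\big(\mathbb ES_l^2+\mathbb E(S'_M)^2\big)=32\Big(l\sigma_{yy}+\frac M{K-1}\sum_{z\ne y}\sigma_{yz}\Big).$$

Set $q_{M+1}=0$. The nonnegative weights $q_l-q_{l+1}$ sum to $q_0$, and $\sum_ll(q_l-q_{l+1})\le1$. Therefore

$$\mathbb EH_y=\sum_{l=0}^M(q_l-q_{l+1})\,\mathbb E\sum_{j\le l}H_y(j)\le160\,\sigma_y.$$

Adding (9) and (10) proves the lemma. □

*Proof of Theorem 3.2.* Fix $c$, and put $d_y=\min\{|\delta_y|,\delta_y^2/p_y\}$ and $v_y=\min\{\widehat p_y,2p_y\}$.

**The estimation term.** We claim that

$$\int J(v(x))\,d\mu(x)\lesssim bK\epsilon_L(g^*).\tag{11}$$

For $b>1/4$, this follows from Lemma B.1 and $\int v_y\,d\mu\le2$. For $b\le1/4$, apply Lemma B.2 with $k=h(x)$. Since $\int\sum_{y\ne h(x)}v_y\,d\mu\le2Kb$, the left side of (11) is $\lesssim Kb/n$. Revealing the labels can only lower the Bayes estimation error, so the Dirichlet–multinomial variance formula gives

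$$\epsilon_L(g^*)\ge\mathbb E\Big\|\pi-\frac{N+\mathbf1}n\Big\|_2^2=\frac{K-1}{(K+1)n}\ge\frac1{3n}.$$

This proves (11).

**The model term.** Fix $x$, and let $j$ maximize $\bar\pi\widehat p$. From $p=2\widehat p-(p+2\delta)$ we get

$$\bar\pi_jp_j\ge2\psi(\bar\pi\widehat p)-\psi(\bar\pi(p+2\delta)).$$

Conditional Jensen gives $\mathbb E\psi(\bar\pi(p+2\delta))\le\mathbb E\psi(\pi(p+2\delta))$. Using the equality in (8),

$$\mathbb E[\psi(\pi p)-\pi_jp_j]\le\mathbb E\big[\psi(\pi p)+\psi(\pi(p+2\delta))-2\psi(\pi\widehat p)\big]+2J(\widehat p).\tag{12}$$

Let $i$ maximize $\pi(p+2\delta)$. Then $2\psi(\pi\widehat p)\ge\pi_ip_i+\psi(\pi(p+2\delta))$, so the bracket in (12) is at most $\psi(\pi p)-\pi_ip_i$. Apply Lemma A.1 with the bounds $2\pi^y_y|\delta_y|\ge2\pi_y|\delta_y|$, and then Lemma A.2. The expectation of the bracket is at most

$$10e\sum_y\mathbb E\min\{2\pi_y|\delta_y|,\ 4K\pi_y^2\delta_y^2/p_y\}\le\frac{80e}K\sum_yd_y.$$

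Finally, $0\le\widehat p_y-v_y\le d_y$. Monotonicity and subadditivity of $\psi$ give $J(\widehat p)\le J(v)+\frac1K\sum_yd_y$. Integrate (12), use (11), and take the infimum over $c$. □

## C PROOFS FOR SECTION 4

### C.1 Proof of Theorem 4.1

For each $j$ and each pair $y<z$, put $o_{jyz}=\min\{C_{jy},C_{jz}\}/(K-1)$. Create a copy of $[0,1]$ on which $h=j$. On it, class $y$ has Lebesgue density $2t\,o_{jyz}$, class $z$ has density $2(1-t)\,o_{jyz}$, and other classes have density zero. These copies use at most $C_{jy}$ of the mass of class $y$. Place the remainder on an atom that belongs to class $y$ alone and has $h=j$. The confusion matrix is then $C$.

By (8), the best rule maximizes $\bar\pi_yp_y(x)$, where $\bar\pi=g^*(Z)$ is almost surely positive. For $a,a'>0$,

$$\int_0^1\max\{2ta,\,2(1-t)a'\}\,dt=a+a'-\frac{aa'}{a+a'}.$$

The smallest expected gap is therefore $\sum_{y<z}\sum_jo_{jyz}B_{yz}$, where

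$$B_{yz}=\mathbb E\Big[\frac{\bar\pi_y\bar\pi_z}{\bar\pi_y+\bar\pi_z}-\frac{\pi_y\pi_z}{\pi_y+\pi_z}\Big]=\mathbb E\Big[(\pi_y+\pi_z)\Big(\frac{\pi_y}{\pi_y+\pi_z}-\frac{\bar\pi_y}{\bar\pi_y+\bar\pi_z}\Big)^2\Big].$$

The second equality follows by expanding the square and conditioning on $Z$. Thus the gap is at least $\theta(C)B/2$, where $B=\frac1K\sum_{y\ne z}B_{yz}$ is a sum over ordered pairs.

Put $u_{yz}=\pi_y\bar\pi_z-\pi_z\bar\pi_y$ and $w_{yz}=(\pi_y+\pi_z)(\bar\pi_y+\bar\pi_z)^2$. Then $B_{yz}=\mathbb E[u_{yz}^2/w_{yz}]$ and $\pi_y-\bar\pi_y=\sum_{z\ne y}u_{yz}$. By Cauchy–Schwarz,

$$(\pi_y-\bar\pi_y)^2\le W_y\sum_{z\ne y}u_{yz}^2/w_{yz},\qquad W_y=\sum_{z\ne y}w_{yz}.$$

For each integer $r\ge1$, we have $\mathbb E\pi_y^r\le r!/K^r$, and so $\|\bar\pi_y\|_{L^r}\le\|\pi_y\|_{L^r}\le r/K$. Hölder's inequality gives $\|W_y\|_{L^r}\le216r^3/K^2$. Hence the event $W_y>216e^2r^3/K^2$ has probability at most $e^{-2r}$. Its contribution to $\mathbb E(\pi_y-\bar\pi_y)^2$ is at most $\|\pi_y-\bar\pi_y\|_{L^4}^2e^{-r}\le64e^{-r}/K^2$. Summing over $y$ and multiplying by $K$,

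$$\xi\le216e^2r^3B+64e^{-r}.$$

Since $0<\xi<1$, the choice $r=\lceil\log(128/\xi)\rceil$ gives $B\gtrsim\xi/\log^3(2/\xi)$. □

### C.2 Proof of Theorem 4.2

**Upper bound.** We have $\|C^{-1}\|_{1\to1}\le1/(1-2b)$. Given $\pi$, the vectors $C^{-1}\mathbf e_{h_f(X_i)}$ are independent, have mean $\pi$, and have Euclidean norm at most $1/(1-2b)$. Their average has mean squared error at most $1/(M(1-2b)^2)$. Combine this with $K\epsilon_L(g^*)<1$ and Theorem 3.2.

**Lower bound.** Use balanced training labels and form $\lfloor K/2\rfloor$ pairs of classes. An unpaired class gets its own atom. Each pair gets four atoms of its own, on which its two classes have probabilities

$$\big(1-\tfrac{3b}2,\ \tfrac b2,\ \tfrac b2,\ \tfrac b2\big)\qquad\text{and}\qquad\big(\tfrac b2,\ 1-\tfrac{3b}2,\ \tfrac b2,\ \tfrac b2\big).$$

Move an arbitrarily small mass from atom 4 to atom 3 in the first class, and in the opposite direction in the second. Then $\mathrm{BSE}(h_f)\le b$. The optimal expected gap is continuous in these finitely many probabilities, so it suffices to analyze the unperturbed problem.

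Fix a pair, with total test probability $S$. Condition on $S$ and on the coordinates of $\pi$ outside the pair. The first class's share is uniform on $[0,1]$. Write it as $\frac12\pm t$, where the sign is uniform and $t$ has density $2$ on $[0,\frac12]$.

For $t\le1/4$, changing the sign changes the probabilities of atoms 1 and 2 by $2S(1-2b)t$, and both probabilities are at least $S/8$. No other atom is affected. Bounding KL divergence by $\chi^2$ divergence, the two laws of the test sample have KL divergence at most $64MS(1-2b)^2t^2$. This is at most $1/2$ when $S\le6/K$ and $t\le t_0$, where

$$t_0^2=\min\Big\{\frac1{16},\ \frac K{768M(1-2b)^2}\Big\}.$$

By Pinsker's inequality, their total variation distance is then at most $1/2$. At each of atoms 3 and 4, any rule therefore misses the more frequent class with probability at least $1/4$, averaged over the sign. Each miss costs at least $bSt$. The conditional expected gap from this pair is at least $bSt/2$.

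Since $\mathbb ES=2/K$ and $\mathbb ES^2=6/(K(K+1))$, we have

$$\mathbb E[S\,\mathbf 1\{S\le6/K\}]\ge\mathbb ES-\frac K6\,\mathbb ES^2\ge\frac1K.$$

Integrating over $t\le t_0$ gives at least $bt_0^2/(2K)$ per pair. There are at least $K/3$ pairs, so the expected gap is at least $bt_0^2/6$. □

For $K=2$ we have $S=1$. Taking $t=t_0$ shows that every rule has expected gap at least $bt_0/2$ at some fixed $\pi$, which is the claim made in Section 4.2.

### C.3 Proof of Proposition 4.3

Let $X=Y\in\{1,2\}$ with probability $3/4$ and $X=0$ otherwise, and let $\phi$ be the identity. Let $\widehat t$ be the proportion of ones among the nonzero test inputs, with $\widehat t=1/2$ if there are none. Fix $0<r<1/2$, and let $E$ be the event $|\widehat t-\frac12|\le r$. Define $g=(\frac12,\frac12)$ on $E$ and $g=(\widehat t,1-\widehat t\,)$ otherwise. As $M\to\infty$, bounded convergence gives

$$\epsilon_L(g)\to2\int_{-r}^rt^2\,dt=\frac{4r^3}3.$$

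On $E$, a rule that sees only $g$ predicts at $x=0$ according to a fixed distribution. By the symmetry between the classes, its expected gap is at least

$$\tfrac14\,\mathbb E\big[|\pi_1-\tfrac12|\,\mathbf 1_E\big]\to\frac{r^2}4 .$$

Since $\frac14(\frac34)^{2/3}>\frac15$, the stated inequality holds for all large $M$. Taking $r$ small makes $\epsilon_L(g)$ arbitrarily small. □
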